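# Tight bounds on the communication cost of distributed control of battery energy storage systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to absolute constants, how much communication a heterogeneous battery energy storage system (BESS) needs to keep its states of charge (SoC) within $\delta>0$ of one another and its total power within $\eta\ge0$ of a demand of bounded slope that only some units observe. The network is undirected, connected and delay-free, and each link has a price per message. The system parameters are known at design time, and the tolerances are small relative to the horizon and the range of the demand. The optimal worst-case cost per unit time is governed by one explicit sequence, built from quota Steiner trees. It has the order of the $\ell^1$ norm of this sequence for time-triggered protocols, and of its $\ell^{4/3}$ norm for event-triggered protocols. Exact power tracking therefore has finite cost, whereas exact estimation of the average desired power does not. For $N$ units and equal link prices, event triggering saves at most a factor of order $(\log N)^{1/4}$, and this order is attained.

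## I. Introduction

A BESS has to deliver a requested total power while keeping the SoC of its units close together. When only a few units observe the request, the others must learn about it through a communication network.

A common solution lets each unit estimate the average desired power and the average unit state, and then supply a proportional share [2], [3]. Yang, Liang, Wang and Liu [1] proposed observers designed to make both estimates exact from a prespecified time onward. These observers communicate continuously, and [1] leaves communication constraints to future work. Event-triggered transmission was used for SoC balancing in [2]. Qian et al. [4] gave event-triggered estimators of both averages with any specified accuracy. For locally measured loads, Zhang et al. [5] recently gave event- and self-triggered estimators with prescribed performance and no Zeno behavior.

These works analyze particular controllers. They do not determine how many messages the control objective itself requires, or how many event triggering can save. The survey [6] points out the general lack of guarantees of the second kind. Rigorous comparisons exist for integrators driven by noise [7], [8], but we know of none for BESSs.

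This paper answers both questions for a finite-horizon form of the control problem of [1], under Assumptions 1–3 below. Let $\epsilon$ bound the slope of the demand. Let $m(q)$ be the least price of a tree that connects units of total capacity at least $q$ to the informed units. Along a geometric sequence of capacities $q_j$, put $g_j=m(q_j)\sqrt{\epsilon/(\delta q_j)}$. The contributions are as follows.

1. The optimal cost over a horizon $T$ has order $T\sum_j g_j$ for time-triggered protocols, and order $T(\sum_j g_j^{4/3})^{3/4}$ for event-triggered protocols. The constants do not depend on the graph, the prices or the capacities. The lower bounds allow arbitrary nonlinear controllers and messages of unlimited size.
2. The cost stays bounded as $\eta\to0$. In contrast, every protocol in which all units estimate the average desired power to within $\eta/N$ has cost at least proportional to $1/\eta$. Thus the exact estimates of [1] cannot be maintained at finite cost, but exact power tracking can.
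3. With equal link prices, the largest advantage of event triggering over time triggering on $N$ units has order $(\log N)^{1/4}$.

Several ingredients are borrowed. That a bounded signal cannot be very unpredictable at many time scales at once underlies selective prediction [9], [10], and our test demand is related to the martingale construction in [10]. Trees with geometrically growing quotas appear in minimum latency algorithms [11], and tour splitting is classical [12]. The protocols use send-on-delta transmission with prediction [13], and divide the demand among the units by frequency band, as in [14]. The main step of the lower bound is to show that the communication required at different time scales adds up, even though one message may carry information about all of them.

Section II describes the model. Section III proves the lower bounds and constructs matching protocols. Section IV evaluates the bounds in two examples, and Section V concludes.

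## II. Preliminaries and system description

### A. Preliminaries

The units are the vertices of a graph $\mathcal G=(\mathcal V,\mathcal E)$ with $|\mathcal V|=N\ge2$. One message on link $e$, in either direction, has price $c_e>0$. Unit $i$ has energy capacity $Q_i>0$, which is $C_iV_i$ in the notation of [1]. Write $Q(S)=\sum_{i\in S}Q_i$ and $Q=Q(\mathcal V)$.

The units that observe the demand are called *informed*, and form a set $\mathcal B$. Merge them into one vertex, the *root*, of capacity $Q(\mathcal B)$. A *rooted tree* $\Gamma$ is a tree of the merged graph that contains the root. Its price $c(\Gamma)$ is the sum of its link prices, and its capacity $Q(\Gamma)$ is the sum of its vertex capacities. Define

$$m(q)=\min\{c(\Gamma):\ \Gamma\text{ is a rooted tree},\ Q(\Gamma)\ge\min(q,Q)\}.\tag{1}$$

The function $m$ is nondecreasing. The notation $A\lesssim B$ means that $A\le KB$ for an absolute constant $K$, and $A\asymp B$ means that $A\lesssim B\lesssim A$.

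### B. System description

As in [1], the SoC $s_i$ and the output power $p_i$ satisfy

$$\dot s_i=-p_i/Q_i,\qquad i\in\mathcal V.\tag{2}$$

We describe the discharging mode; the charging mode is symmetric. A discharging system empties in finite time, so the objectives are imposed on a horizon $[0,T]$.

**Assumption 1.** The graph is undirected and connected, and $\emptyset\ne\mathcal B\ne\mathcal V$. Links have no delay or loss, the units share a clock, and the system parameters are known at design time.

**Assumption 2.** The initial SoC values are equal. The admissible demands are all Lipschitz functions $p^*$ on $[0,T]$ with

$$\underline P\le p^*\le\bar P,\qquad |\dot p^*|\le\epsilon,\qquad p^*(0)=P_0:=(\underline P+\bar P)/2,$$

where $\underline P,\bar P,\epsilon>0$.

Other initial conditions are treated in Remark 2.

A *protocol* specifies the power of each unit and the messages that it sends. These are functions of the time, of the messages received so far together with their arrival times, and, for an informed unit, of the demand so far. Several hops may occur at one instant. They are then ordered in rounds, and a message depends only on messages from earlier instants or earlier rounds. Each admissible demand must produce an execution with integrable powers and finitely many messages.

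If $n_e$ is the number of messages on link $e$, the *cost* of the protocol is the supremum of $\sum_e c_en_e$ over admissible demands. A protocol is *time-triggered* if its transmission schedule does not depend on the demand. An *event-triggered* protocol is any protocol, with no restriction on its triggering rules.

**Problem 1.** Given $\delta>0$ and $\eta\ge0$, call a protocol *valid* if, for every admissible demand,

$$\max_{i,k}|s_i(t)-s_k(t)|\le\delta,\qquad \Big|\sum_i p_i(t)-p^*(t)\Big|\le\eta\tag{3}$$

on $[0,T]$, the second inequality almost everywhere. Determine the infimal costs $\mathcal C_{\rm tt}$ and $\mathcal C_{\rm et}$ of valid time-triggered and event-triggered protocols.

The answer uses the quantities

$$q_j=4^j\max\Big\{Q(\mathcal B),\frac{\eta^2}{\epsilon\delta}\Big\},\qquad h_j=\sqrt{\frac{\delta q_j}{\epsilon}},\qquad m_j=m(q_j),\qquad g_j=\frac{m_j}{h_j}.\tag{4}$$

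The *level* $j$ runs over $0,\dots,J$, where $J$ is the least nonnegative integer with $q_J\ge Q$. Units of total capacity $q_j$ can absorb an energy error of order $\delta q_j$, and $h_j$ is the time scale on which the demand can create such an error. Note that $g_J>0$, $h_j=2^jh_0$, $\eta\le\epsilon h_0$, and

$$\max\{\sqrt{\delta Q/\epsilon},\ \eta/\epsilon\}\le h_J\le\max\{2\sqrt{\delta Q/\epsilon},\ \eta/\epsilon\}.\tag{5}$$

**Assumption 3.** $T\ge100h_J$ and $\bar P-\underline P\ge20\epsilon h_J$.

**Remark 1.** By (5), any fixed system with $\bar P>\underline P$ satisfies Assumption 3 once $\delta$ and $\eta$ are small enough. Power ratings and SoC limits are not part of (3). Adding them only restricts the protocols, so the lower bounds remain true. Remark 3 discusses them for the upper bounds.

## III. Communication cost of power control

Call $u=(u_0,\dots,u_J)$ *regular* if $0<u_j\le1$, $u_0=u_J=1$, and $u_j/u_k\le2^{|j-k|/4}$ for all $j,k$. For a regular $u$, put $\theta_j=h_j/u_j$. Then

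$$2^{3/4}\le\theta_{j+1}/\theta_j\le2^{5/4},\qquad \theta_j\le h_J,\qquad \eta\le\epsilon u_jh_j.\tag{6}$$

The sequence $u\equiv1$ is regular, and serves for time-triggered protocols. For event-triggered protocols, let $G=\|g\|_{4/3}$. Set $v_0=v_J=1$ and $v_j=(g_j/G)^{1/3}$ for $0<j<J$, and define

$$u_j^*=\max_k v_k2^{-|j-k|/4}.\tag{7}$$

This sequence is regular, and

$$\sum_j(u_j^*)^4\le9,\qquad G\le\sum_jg_ju_j^*\le\sqrt3\,G,\qquad \sum_j(g_j/u_j^*)^2\le G^2.\tag{8}$$

Indeed, the first bound follows from $\sum_k v_k^4\le3$ and $\sum_{n\in\mathbb Z}2^{-|n|}=3$. Hölder's inequality then gives the bound $\sqrt3\,G$. The other two bounds follow from $u_j^*\ge(g_j/G)^{1/3}$.

### A. Lower bounds

The first lemma shows that a change of demand must reach units of sufficient capacity. It compares two executions, and so also accounts for information conveyed by silence.

**Lemma 1.** Run a protocol on two admissible demands $p^*,\tilde p^*$ that agree on $[0,t_0]$, and let $t_0<t_1\le T$. Mark each link that carries a message during $(t_0,t_1]$ in at least one of the two executions. Let $S$ consist of $\mathcal B$ and all units connected to $\mathcal B$ by marked links. Then every unit outside $S$ receives the same messages on $[0,t_1]$ in both executions. If the protocol is valid, then either $S=\mathcal V$ or

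$$2\delta Q(S)\ge\Big|\int_{t_0}^{t_1}(p^*-\tilde p^*)\,dt\Big|-2\eta(t_1-t_0).\tag{9}$$

*Proof.* By causality, the executions agree up to and including time $t_0$. Suppose that the messages addressed to units outside $S$ differ on $[0,t_1]$, and take the earliest discrepancy, ordered by time and round. Its link is marked, so its sender is also outside $S$. The sender is uninformed and has so far received the same messages in both executions. It therefore acts identically, a contradiction.

Now let $k\notin S$. Then $s_k(t_1)=\tilde s_k(t_1)$, and (3) gives $|s_i(t_1)-\tilde s_i(t_1)|\le2\delta$ for all $i$. This difference vanishes outside $S$. By (2),

$$\Big|\int_{t_0}^{t_1}\sum_i(p_i-\tilde p_i)\,dt\Big|=\Big|\sum_{i\in S}Q_i\big(s_i(t_1)-\tilde s_i(t_1)\big)\Big|\le2\delta Q(S).$$

The power tolerance in (3) yields (9). ∎

Next, a single random demand is made to excite many levels simultaneously.

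**Lemma 2.** Let Assumptions 1–3 hold, and let $u$ be regular. Let $\mathcal I$ be a set of levels at mutual distances at least $3$, with $\sum_{j\in\mathcal I}u_j^4\le9$. There is a random admissible demand, taking finitely many values, with the following property. For every valid protocol and every $j\in\mathcal I$, there is a random rooted tree $\Gamma_j$ such that

$$Q(\Gamma_j)\ge\min(2q_j,Q),\qquad \Pr(e\in\Gamma_j)\le1100\,\theta_j\,\frac{\mathbb E n_e}{T}\quad\text{for all }e.\tag{10}$$

*Proof.* For $j\in\mathcal I$, put $\epsilon_j=\epsilon u_j^2/12$. Choose $\tau_j\in[100\theta_j,400\theta_j)$ of the form $4^{-n}T$ with an integer $n\ge0$. This is possible by (6) and Assumption 3. Divide $[0,T)$ into level-$j$ windows of length $\tau_j$.

If $j<k$ belong to $\mathcal I$, then $\theta_k>4\theta_j$. Hence $\tau_k>\tau_j$, and so $\tau_k\ge4\tau_j$. Each level-$j$ window thus lies in one quarter of a level-$k$ window.

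For a window $I$ of length $\tau$, let $\psi_I$ take the values $+1,-1,-1,+1$ on its four quarters and vanish elsewhere. The primitive of $\psi_I$ is supported in $I$, is bounded by $\tau/4$, and has integral zero. Its integral over the first half of $I$ is $\tau^2/16$.

*The demand.* Give all windows independent uniform signs $\xi_I$. Build the slope $\dot p^*$ as a sum, from the highest level of $\mathcal I$ downward. On a level-$j$ window $I$, the terms from higher levels have a constant sum $\sigma_I$. Call $I$ *active* if $|\sigma_I|\le\epsilon/2$, and in that case add the term $\xi_I\epsilon_j\psi_I$. Start from $p^*(0)=P_0$.

The stopping rule gives $|\dot p^*|\le\epsilon/2+\epsilon/12$. Moreover,

$$|p^*-P_0|\le\sum_{j\in\mathcal I}\frac{\epsilon_j\tau_j}{4}\le\frac{25}{3}\epsilon\sum_{j\in\mathcal I}h_j\le\frac{25}{3}\cdot\frac87\,\epsilon h_J<10\epsilon h_J.$$

The demand is therefore admissible. The terms of $\sigma_I$ are martingale differences, so $\mathbb E\sigma_I^2\le\sum_{j\in\mathcal I}\epsilon_j^2\le\epsilon^2/16$. By Chebyshev's inequality, every window is active with probability at least $3/4$.

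*Reversing one sign.* Let $I$ be an active level-$j$ window, with left endpoint $t_0$ and midpoint $t_1$. Let $\tilde p^*$ be the demand built after reversing $\xi_I$. The two demands agree on $[0,t_0]$, and their higher-level terms coincide. Lower-level terms inside $I$ may change. However, each of their windows lies in one half of $I$, so they contribute nothing to the integral in (9). That integral has absolute value $\epsilon_j\tau_j^2/8$. By (6),

$$\tau_j\Big(\frac{\epsilon_j\tau_j}{8}-\eta\Big)\ge\frac{100h_j}{u_j}\,\epsilon u_jh_j\Big(\frac{100}{96}-1\Big)>4\epsilon h_j^2=4\delta q_j.$$

By Lemma 1, the marked links contain a rooted tree of capacity at least $\min(2q_j,Q)$.

*The random tree.* Choose $I$ uniformly among the level-$j$ windows, independently of the signs. Reversing $\xi_I$ preserves the distribution of the signs. Hence link $e$ is marked with probability at most $2\tau_j\mathbb En_e/T$. Condition on $I$ being active, and let $\Gamma_j$ be the tree just found. Conditioning increases probabilities by a factor of at most $4/3$. Since $\frac83\cdot400<1100$, (10) follows. ∎

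Applied to one level, (10) bounds the cost below by a multiple of $Tm_j/\theta_j$. To add these bounds, each level will be charged to a different part of the network.

Regard each link of the merged graph as a segment of length $c_e$. Let $d(x)$ be the distance of a point $x$ from the root. Let $\mathcal D$ be a set of levels along which $m_k$ is positive and strictly increasing. For $k\in\mathcal D$, put $\rho_k=m_k/3$. Let $\rho_k^-$ be the radius of the preceding member of $\mathcal D$, or $0$ if there is none. Define

$$A_k=\{x:\ \rho_k^-/2\le d(x)\le2\rho_k\}.$$

Write $\ell_k(\cdot)$ for the length of the part of a link, tree or walk that lies in $A_k$. For a walk, length is counted with multiplicity.

**Lemma 3.** If $j\in\mathcal D$ and $\Gamma$ is a rooted tree with $Q(\Gamma)\ge2q_j$, then

$$\sum_{k\in\mathcal D,\ k\le j}\frac{q_k\,\ell_k(\Gamma)}{m_k}\ge\frac{q_j}{18}.\tag{11}$$

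*Proof.* Suppose first that $\Gamma$ has a vertex with $d\ge\rho_j$. Along the path from the root to this vertex, the $1$-Lipschitz function $d$ takes every value in $[\rho_j/2,\rho_j]$. Thus $\ell_j(\Gamma)\ge m_j/6$, and (11) holds.

Otherwise, the vertices of $\Gamma$ are partitioned into the sets

$$U_k=\{a\in\Gamma:\ \rho_k^-\le d(a)<\rho_k\},\qquad k\in\mathcal D,\ k\le j.$$

Take a closed walk that traverses each link of $\Gamma$ twice, and list $U_k$ in order of first visit. Let $a,b$ be consecutive in the list, and let $\gamma$ be the part of the walk between their first visits. We claim that

$$\operatorname{dist}(a,b)\le2\ell_k(\gamma).$$

This is clear if $\gamma$ stays in $A_k$. If it does not, its length before it first leaves $A_k$ is at least

$$\min\{d(a)-\rho_k^-/2,\ 2\rho_k-d(a)\}\ge d(a)/2.$$

Likewise, its length after it last returns to $A_k$ is at least $d(b)/2$. The claim follows from $\operatorname{dist}(a,b)\le d(a)+d(b)$.

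The distances between consecutive members of the list therefore sum to at most $4\ell_k(\Gamma)$. Group the members according to the interval $[n\rho_k,(n+1)\rho_k)$ that contains their cumulative distance along the list. There are at most $1+4\ell_k(\Gamma)/\rho_k$ groups.

Shortest paths join each group together and to the root at total price less than $2\rho_k<m_k$. By (1), the group has capacity less than $q_k$. Consequently,

$$2q_j\le\sum_kQ(U_k)\le\sum_kq_k\Big(1+\frac{12\ell_k(\Gamma)}{m_k}\Big)\le\frac43q_j+12\sum_k\frac{q_k\ell_k(\Gamma)}{m_k},$$

where the sums run over $k\in\mathcal D$ with $k\le j$. This proves (11). ∎

**Lemma 4.** Let $u$ be regular, and let $R_e\ge0$. Suppose that for every level $j$ there is a random rooted tree $\Gamma_j$ with $Q(\Gamma_j)\ge\min(2q_j,Q)$ and $\Pr(e\in\Gamma_j)\le\theta_jR_e$ for all $e$. Then

$$\sum_{j=0}^Jg_ju_j\lesssim\sum_ec_eR_e.$$

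*Proof.* Put $f_j=g_ju_j=m_j/\theta_j$ and $W=\sum_ec_eR_e$. Since $m_j\le\mathbb Ec(\Gamma_j)\le\theta_jW$, we have $f_j\le W$ for every $j$. It thus suffices to consider the levels $j\le J-2$, for which $2q_j<Q$. All indices below lie in this range.

Let $\mathcal D$ be the set of $j$ such that $f_j>0$ and $f_j\ge2^{-|j-k|/4}f_k$ for all $k$. If $f_k>0$, let $j$ maximize $2^{-|j-k|/4}f_j$. The triangle inequality shows that $j\in\mathcal D$, and clearly $f_k\le2^{-|j-k|/4}f_j$. Summing over $k$ gives

$$\sum_kf_k\lesssim\sum_{j\in\mathcal D}f_j.$$

For $k<j$ in $\mathcal D$, the definition of $\mathcal D$ and (6) give

$$2^{(j-k)/2}\le m_j/m_k\le2^{3(j-k)/2}.\tag{12}$$

Lemma 3 therefore applies to $\mathcal D$. Put $W_k=\sum_e\ell_k(e)R_e$.

A point at distance $d>0$ from the root lies in at most six of the sets $A_k$. Indeed, by (12), at most five radii $\rho_k$ lie in $[d/2,2d]$, and at most one index satisfies $\rho_k^-\le2d<\rho_k$. Hence $\sum_{k\in\mathcal D}W_k\le6W$.

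Take expectations in (11), using $\mathbb E\ell_k(\Gamma_j)\le\theta_jW_k$. For $j\in\mathcal D$, this gives

$$f_j\le18\sum_{k\in\mathcal D,\,k\le j}4^{k-j}\frac{m_j}{m_k}W_k\le18\sum_{k\in\mathcal D,\,k\le j}2^{-(j-k)/2}W_k.$$

Summing over $j\in\mathcal D$ completes the proof. ∎

### B. Matching protocols

The protocols transmit approximations of the requested energy

$$y(t)=\int_0^t\big(p^*(t')-P_0\big)\,dt',$$

with a different accuracy at each level. Set $y=0$ before time $0$, and hold the demand constant after time $T$. Then $\dot y$ is $\epsilon$-Lipschitz on $\mathbb R$, and $\|\ddot y\|_2^2\le\epsilon^2T$.

With Laplace variable $\lambda$, define the following causal filters, both started from rest:

$$F_\theta(\lambda)=\frac{1+2\theta\lambda}{(1+\theta\lambda)^2},\qquad H_\theta(\lambda)=\frac{\theta\lambda}{(1+\theta\lambda)^2}.$$

**Lemma 5.** Let $\hat y$ be piecewise continuous with $|y-\hat y|\le a$ on $[0,t]$, and let $z=F_\theta\hat y$. Then, on $[0,t]$,

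$$|y-z|\le\epsilon\theta^2+2a,\qquad |\dot y-\dot z|\le\theta|H_\theta\ddot y|+\frac{5a}{\theta}\le\epsilon\theta+\frac{5a}{\theta}.\tag{13}$$

*Proof.* We have $y-z=\theta^2(1+\theta\lambda)^{-2}\ddot y+F_\theta(y-\hat y)$. For $\theta=1$, the impulse responses of $(1+\lambda)^{-2}$, $H_1$ and $F_1$ are $te^{-t}$, $(1-t)e^{-t}$ and $(2-t)e^{-t}$. Their $L^1$ norms are $1$, $2/e$ and $1+2e^{-2}$. The response of $\lambda F_1$ is an impulse of mass $2$ plus $(t-3)e^{-t}$, with total variation $4+2e^{-3}<5$. Rescaling time gives (13). ∎

Put

$$\Delta_j=h_j/20,\qquad a_j=\tfrac52\epsilon\Delta_j^2=\epsilon h_j^2/160.$$

For each level $j$, all informed units run identical copies of one of the following two encoders. Any unit that receives the updates can reconstruct the signal $\hat y_j$.

*Time-triggered encoder.* Let $Y_n$ be the integer nearest to $y(n\Delta_j)/(\epsilon\Delta_j^2)$, with ties rounded up. Thus $Y_{-1}=Y_0=0$. At time $n\Delta_j$, $n\ge1$, send $Y_n-2Y_{n-1}+Y_{n-2}$. For $0\le r<1$, set

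$$\hat y_j\big((n+r)\Delta_j\big)=\epsilon\Delta_j^2\big((1+r)Y_n-rY_{n-1}\big).$$

*Event-triggered encoder.* Let $\theta_j=h_j/u_j^*$. The state $(\hat y_j,\hat p_j,\hat v_j)$ starts at zero. Between updates it obeys $\dot{\hat y}_j=\hat p_j$, $\dot{\hat p}_j=\hat v_j$ and $\dot{\hat v}_j=0$. When $y-\hat y_j$ reaches $\pm a_j$, send the sign and apply the jump

$$(\hat y_j,\hat p_j,\hat v_j)\leftarrow(\hat y_j,\hat p_j,\hat v_j)\pm a_j\big(1,\ 2/\theta_j,\ 1/\theta_j^2\big).\tag{14}$$

**Lemma 6.** Both encoders satisfy $|y-\hat y_j|\le a_j$ for every admissible demand. Let $\nu_j$ be the number of level-$j$ updates in $[0,T]$.

1. For the time-triggered encoder, each update has three bits, and $\sum_jm_j\nu_j\le20T\|g\|_1$.
2. For the event-triggered encoder, each level has a positive minimum inter-event time, and $\sum_jm_j\nu_j\le330T\|g\|_{4/3}$.

*Proof.* 1) The second difference of $y$ with step $\Delta_j$ has absolute value at most $\epsilon\Delta_j^2$. After scaling, rounding changes it by at most $2$. Each update therefore lies in $\{-3,\dots,3\}$.

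Linear extrapolation from exact samples has error at most $\epsilon\Delta_j^2r(1+r)/2\le\epsilon\Delta_j^2$. Rounding adds at most $\frac32\epsilon\Delta_j^2$. Finally, $\nu_j\le20T/h_j$.

2) Each jump resets $y-\hat y_j$ to zero, so $|y-\hat y_j|\le a_j$. Let $\chi$ be the train of impulses of mass $\pm a_j$ at the update times. By (14),

$$\hat p_j=\frac{1+2\theta_j\lambda}{\theta_j^2\lambda^2}\chi,\qquad \lambda\hat y_j=\hat p_j+\chi=\frac{(1+\theta_j\lambda)^2}{\theta_j^2\lambda^2}\chi.$$

Thus $\hat p_j$ is the derivative of $F_{\theta_j}\hat y_j$. On any initial interval with finitely many updates, Lemma 5 gives

$$|\dot y-\hat p_j|\le\theta_j|H_{\theta_j}\ddot y|+5a_j/\theta_j\le\epsilon\theta_j+5a_j/\theta_j.$$

Before each update, the error must travel from $0$ to $\pm a_j$. Updates are therefore at least $a_j/(\epsilon\theta_j+5a_j/\theta_j)$ apart, which excludes Zeno behavior. For the same reason,

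$$\nu_j\le\frac1{a_j}\int_0^T|\dot y-\hat p_j|\,dt\le\frac{5T}{\theta_j}+\frac{\theta_j\sqrt T}{a_j}\|H_{\theta_j}\ddot y\|_2.$$

By (6), for every real $\omega\ne0$,

$$\sum_j|H_{\theta_j}(\mathrm i\omega)|^2\le\sum_j\min\{|\theta_j\omega|^2,|\theta_j\omega|^{-2}\}\le\frac{2}{1-2^{-3/2}}<4.$$

Plancherel's theorem gives $\sum_j\|H_{\theta_j}\ddot y\|_2^2\le4\epsilon^2T$. By the Cauchy–Schwarz inequality and (8),

$$\sum_jm_j\nu_j\le5T\sum_jg_ju_j^*+\frac{160\sqrt T}{\epsilon}\sum_j\frac{g_j}{u_j^*}\|H_{\theta_j}\ddot y\|_2\le(5\sqrt3+320)TG.\qquad∎$$

It remains to allocate the power. Each receiver of level $j$ computes $z_j=F_{\Delta_j}\hat y_j$ and its derivative. By Lemma 5,

$$|y-z_j|\le6\epsilon\Delta_j^2\le\frac{\delta q_j}{50},\qquad |\dot y-\dot z_j|\le\frac{27}{2}\epsilon\Delta_j\le\epsilon h_j.\tag{15}$$

Let $\Gamma_j^*$ attain the minimum $m_j$ in (1). In particular, $\Gamma_J^*$ contains all units. For $j<J$, choose numbers $w_{ij}\ge0$ that vanish for units $i$ outside $\Gamma_j^*$ and satisfy

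$$\sum_iw_{ij}=q_j/2,\qquad \sum_{j<J}w_{ij}\le Q_i.$$

They can be chosen in increasing order of $j$: the tree $\Gamma_j^*$ has capacity at least $q_j$, and the earlier levels have used at most $q_j/6$.

Put $b_i=Q_i/q_0$ if $i\in\mathcal B$ and $q_0=Q(\mathcal B)$, and put $b_i=0$ otherwise. The controller is

$$p_i=\frac{Q_i}{Q}(P_0+\dot z_J)+\sum_{j<J}\frac{2w_{ij}}{q_j}(\dot z_j-\dot z_{j+1})+b_i(\dot y-\dot z_0).\tag{16}$$

Each level-$j$ update is forwarded along $\Gamma_j^*$ and, if $j\ge1$, along $\Gamma_{j-1}^*$. This costs at most $2m_j$, and gives every unit the signals that it needs in (16).

**Lemma 7.** Under Assumptions 1 and 2, the controller (16) is valid with either encoder. If $\eta^2\le\epsilon\delta Q(\mathcal B)$, it tracks the demand exactly.

*Proof.* The sum of (16) over $i$ telescopes to

$$P_0+\dot z_0+\Big(\sum_ib_i\Big)(\dot y-\dot z_0).$$

If $q_0=Q(\mathcal B)$, this equals $p^*$. Otherwise, by (15), it differs from $p^*$ by at most $\epsilon h_0=\eta$.

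Also by (15), $|z_j-z_{j+1}|\le\delta q_j/10$. Integrating (2) and (16) gives

$$\Big|s_i(t)-s_i(0)+\frac{P_0t+z_J(t)}{Q}\Big|\le\frac1{Q_i}\Big(\frac\delta5\sum_{j<J}w_{ij}+\frac{\delta Q_i}{50}\Big)<\frac\delta2.$$

Since the initial SoC values are equal, (3) follows. ∎

### C. The optimal cost

**Theorem 1.** Suppose that Assumptions 1–3 hold, and let $g$ be given by (4). Then

$$\boxed{\ \mathcal C_{\rm tt}\asymp T\sum_{j=0}^Jg_j,\qquad \mathcal C_{\rm et}\asymp T\Big(\sum_{j=0}^Jg_j^{4/3}\Big)^{3/4}\ }\tag{17}$$

with absolute constants. The lower bounds allow messages of unlimited size. The upper bounds are attained with three-bit messages in the time-triggered case, and with a sign and a level index per message in the event-triggered case. If $\eta^2\le\epsilon\delta Q(\mathcal B)$, they are attained with exact power tracking.

*Proof.* The upper bounds follow from Lemmas 6 and 7, since the cost is at most $2\sum_jm_j\nu_j$. In the time-triggered case, the schedule identifies the level of each message.

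Consider a valid time-triggered protocol. Its message counts $n_e$ do not depend on the demand. Apply Lemma 2 with $u\equiv1$ and $\mathcal I=\{j\}$, separately for each level $j$. The hypothesis of Lemma 4 then holds with $R_e=1100n_e/T$. Hence the cost is $\gtrsim T\|g\|_1$.

Now consider any valid protocol. Take $u=u^*$. By (8), Lemma 2 applies to each of the at most three residue classes of levels modulo $3$. Let $\mathbb E_r$ denote expectation under the demand for class $r$. The hypothesis of Lemma 4 holds with

$$R_e=\frac{1100}{T}\sum_r\mathbb E_rn_e.$$

The sum $\sum_ec_eR_e$ is at most $3300/T$ times the cost of the protocol. By Lemma 4 and (8), the cost is $\gtrsim T\sum_jg_ju_j^*\ge TG$. ∎

The next result concerns the observer-based approach. Under the proportional law of [1], even with the average unit state known exactly, a common error $\eta/N$ in the estimates of $p^*/N$ produces a total power error $\eta$.

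**Theorem 2.** Suppose that Assumptions 1–3 hold. Consider a protocol in which every unit maintains an estimate $\hat p_{a,i}$ with

$$|\hat p_{a,i}(t)-p^*(t)/N|\le\eta/N$$

for all $t\in[0,T]$ and all admissible demands. If $\eta>0$, its cost is at least $Tm(Q)\epsilon/(16\eta)$. If $\eta=0$, its cost cannot be finite.

*Proof.* Let $\eta>0$. Choose $\tau=2^{-n}T$ in $(4\eta/\epsilon,8\eta/\epsilon]$, and divide $[0,T)$ into windows of length $\tau$. Take $\dot p^*=\epsilon\sum_I\xi_I\psi_I$ with independent uniform signs. Since $\eta\le\epsilon h_J$, Assumption 3 ensures that $\tau\le T$ and that this demand is admissible.

Reversing $\xi_I$ changes the demand at the end of the first quarter of $I$ by $\epsilon\tau/2>2\eta$. Every estimate must change at that time, so $S=\mathcal V$ in Lemma 1. The marked links thus have total price at least $m(Q)$.

Reversal preserves the distribution of the signs. Hence the expected price of the messages sent in each window is at least $m(Q)/2$. Summing over the $T/\tau$ windows proves the bound. If $\eta=0$, the same argument applies with arbitrarily small $\tau$. ∎

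**Remark 2.** The lower bounds do not use the equality of the initial SoC values. They also apply when the objectives are required only on $[t_b,t_b+T]$, since the test demand can be held at $P_0$ until $t_b$.

Conversely, suppose that the initial SoC values and $p^*(0)$ are arbitrary. One pass up and one pass down a spanning tree, with $2N-2$ real-valued messages, give every unit $p^*(0)$ and $\bar s=\sum_iQ_is_i(0)/Q$. Use $p^*(0)$ in place of $P_0$, and add $Q_i(s_i(0)-\bar s)/t_b$ to (16) on $[0,t_b]$. These terms sum to zero, and the SoC objective then holds from the prespecified time $t_b$.

**Remark 3.** Since $w_{ij}\le\min(Q_i,q_j)$, we have $\sum_jw_{ij}/\sqrt{q_j}\le4\sqrt{Q_i}$. Together with (5) and (15), this shows that the controller (16) satisfies

$$\Big|p_i-\frac{Q_i}{Q}p^*\Big|\le27\sqrt{\epsilon\delta Q_i}+\frac{Q_i}{Q}\eta.$$

For small tolerances, every unit therefore keeps discharging and respects any rating strictly above $Q_i\bar P/Q$. Each SoC stays within $\delta$ of the capacity-weighted mean, so SoC limits hold while that mean is at least $\delta$ inside them.

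**Remark 4.** The exponent $4/3$ has a simple interpretation. A fixed schedule must be prepared for the full slope $\epsilon$ at every level. A single demand can only supply slopes $\epsilon_j$ with $\sum_j\epsilon_j^2\lesssim\epsilon^2$, and level $j$ then costs about $g_j\sqrt{\epsilon_j/\epsilon}$ per unit time. The worst case is the norm dual to $\ell^4$.

## IV. Examples

In this section Assumptions 1–3 hold and every link has price $1$, so the cost is the number of messages.

**Example 1 (identical units).** Let $Q_i=Q/N$, with one informed unit, on any connected graph. Then $g_J=(N-1)/h_J$. For $j<J$,

$$m_j=\lceil Nq_j/Q\rceil-1\le Nq_j/Q.$$

Since $q_j/h_j$ doubles with $j$, this gives $\sum_{j<J}g_j\le4N/h_J$. By Theorem 1 and (5),

$$\mathcal C_{\rm tt}\asymp\mathcal C_{\rm et}\asymp TN\min\Big\{\sqrt{\frac{\epsilon}{\delta Q}},\ \frac{\epsilon}{\eta}\Big\},$$

where $\epsilon/0=\infty$. The order does not depend on the topology, and event triggering saves only a constant factor. By Theorem 2, maintaining estimates of accuracy $\eta/N$ requires $\gtrsim TN\epsilon/\eta$ messages. For $0<\eta\le\sqrt{\epsilon\delta Q}$, this exceeds the optimum by a factor $\gtrsim\sqrt{\epsilon\delta Q}/\eta$.

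**Example 2 (the largest benefit of event triggering).** Take the path $1,\dots,N$, with only unit $1$ informed, $Q_i=2i-1$ and $\eta=0$. The first $n$ units have capacity $n^2$. Hence

$$q_j=4^j,\qquad J=\lceil\log_2N\rceil,\qquad m_j=\min(2^j,N)-1.$$

Thus $g_0=0$, and $\frac12\sqrt{\epsilon/\delta}\le g_j\le\sqrt{\epsilon/\delta}$ for $1\le j\le J$. Theorem 1 gives

$$\mathcal C_{\rm tt}\asymp T\sqrt{\epsilon/\delta}\,\log N,\qquad \mathcal C_{\rm et}\asymp T\sqrt{\epsilon/\delta}\,(\log N)^{3/4}.$$

No system with $N$ units and unit prices has a ratio of larger order. To see this, note that $m_j$ is a nondecreasing sequence of integers in $[0,N-1]$. Group the levels with $m_j\ge1$ according to $\lfloor\log_2m_j\rfloor$. There are at most $1+\log_2N$ groups. In a group with first level $k$, we have $g_j\le2^{1+k-j}g_k$, so the sum over the group is at most $4g_k$. Hölder's inequality gives

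$$\|g\|_1\le4(1+\log_2N)^{1/4}\|g\|_{4/3}.$$

Consequently, over all systems with $N$ units and unit prices that satisfy Assumptions 1–3,

$$\sup\frac{\mathcal C_{\rm tt}}{\mathcal C_{\rm et}}\asymp(\log N)^{1/4}.$$

## V. Conclusions

Under Assumptions 1–3, the communication cost of SoC balancing and power tracking has been determined up to absolute constants, for arbitrary capacities and link prices on every connected undirected graph. Exact estimates of the average desired power cannot be maintained at finite cost. Exact power tracking can, because the SoC tolerance lets cheaply reached units absorb the errors of the others. With equal link prices, the best possible gain from event triggering has order $(\log N)^{1/4}$.

The constants have not been optimized, and the matching protocols use knowledge of the graph and the capacities. Directed graphs, demands measured in parts at different units, and power ratings too tight for Remark 3 remain to be studied.
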